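# Programmable Clustering with Tolerance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In programmable clustering, proposed by Gollapudi, Kumar and Sivakumar, a first-order sentence about distances says which partitions are acceptable. We give one algorithm for all *anchored* sentences: those that compare a distance only with another distance from the same point, or with a given length. Quantifier alternation is unrestricted.

Fix such a sentence, a number $k$ of clusters, and $\varepsilon>0$. If an acceptable $k$-clustering exists, the algorithm finds one that is acceptable once every comparison is relaxed by a factor $1+\varepsilon$. It runs in polynomial time on all line metrics, and on shortest-path metrics of bounded treewidth and polynomial spread. Up to polynomial factors, it takes time $2^{O(n^{1-1/D})}$ in Euclidean space of fixed dimension $D\ge2$, and time $\Delta^{O(w)}$ on graphs of treewidth $w$ and spread $\Delta$ that exclude a fixed minor.

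The Euclidean bound is optimal under the Exponential Time Hypothesis. The polynomial cases become NP-hard without the tolerance, the anchoring, or the bound on $k$, and, for graphs, without the bound on the spread or on the treewidth.

**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering; F.4.1 [Mathematical Logic]: Model theory

**General Terms:** Algorithms, Theory

**Keywords:** Clustering; First-order logic; Algorithmic meta-theorem

## 1. INTRODUCTION

Most of the theory of clustering starts from an objective function. Gollapudi, Kumar and Sivakumar [14] proposed to start from a specification instead, written as a first-order sentence about distances and cluster membership. They showed that such a sentence can define an NP-complete problem, and designed separate algorithms for three particular sentences. They closed by asking for special classes of metrics, such as shortest-path metrics, on which first-order clustering problems can be solved efficiently.

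A specification language is most useful when a new specification does not need a new algorithm. Checking a given clustering against a fixed sentence is easy, so the task is to search the $k^n$ candidates. There are two obstacles. Exact comparisons can locate midpoints, and with midpoints a path can encode any graph. Comparisons between unrelated pairs of points can match binary names written in distant places, even if the comparisons are only approximate. Either feature makes the search NP-hard on the line.

We show that a general algorithm exists once these two obstacles are removed. We allow a tolerance of $1+\varepsilon$ in each comparison, and we require two distances that are compared to share an endpoint. The three first-order criteria of [14] fit this language, one of them after guessing a threshold. For every fixed anchored criterion, fixed $k$ and fixed $\varepsilon$, we obtain the following.

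- On line metrics the search takes polynomial time (Theorem 10). If the clusters must be intervals, as in the line algorithms of [14], then $k$ may be part of the input (Theorem 11).
- In $\mathbf R^D$, for fixed $D\ge2$, it takes time $2^{O(n^{1-1/D})}$ up to a polynomial factor (Theorem 10).
- On weighted graphs of treewidth $w$ and spread $\Delta$ that exclude a fixed minor, it takes time $\Delta^{O(w)}$ up to a polynomial factor (Theorem 8).

Proposition 3 gives the corresponding lower bounds. In particular, if $\mathrm P\ne\mathrm{NP}$ and the spread is polynomial, a minor-closed class of graphs admits polynomial algorithms for all these problems exactly when its treewidth is bounded (Corollary 9).

Our work builds on several lines of research. The first is algorithmic meta-theorems, from Courcelle's theorem [7] to first-order model checking on sparse classes [12] and monadically dependent classes [10]. These concern the adjacency relation and do not apply to distance comparisons. Chakraborty, Ordyniak and Siebertz [5] study metric extensions of monadic second-order logic. For our language, exact search is NP-hard already on labelled paths. We borrow the idea of relaxing a formula's comparisons from Dreier and Rossmanith [11] and Dreier, Ganian and Hamm [9], who apply it to cardinalities and weights of sets.

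The second is approximation for particular clustering objectives on structured metrics, for example [4, 16]. We use a decomposition theorem of Bourneuf and Pilipczuk [4], which rests on work of Chang et al. [6]. The third is geometric separators. Our Euclidean bound adapts a hyperbolic separator argument of Kisfaludi-Bak [17].

The main new ingredient is Theorem 6, which holds in every finite metric space. An anchored sentence speaks about all distance scales at once, and approximating one scale after another would normally accumulate error. We assign to each clustering a *fingerprint* of constant size, and prove that clusterings with the same fingerprint satisfy the same criterion up to a single factor $1+\varepsilon$, however many scales there are. We then compute the fingerprint by a circuit of small treewidth, and find one clustering for each fingerprint by dynamic programming.

## 2. MODELS AND DEFINITIONS

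An *instance* consists of a metric space $(X,d)$ with $n\ge2$ points, a fixed number of *labels* (subsets of $X$), and a fixed number of positive rational *lengths* $\tau_1,\tau_2,\dots$. Labels and lengths are optional. The metric is given by a connected graph with positive rational edge weights, or by rational points in $\mathbf R^D$. The *spread* $\Delta$ is the ratio of the largest to the smallest nonzero distance, increased to 2 if it is smaller.

A *$k$-clustering* is a surjection $\chi:X\to\{1,\dots,k\}$. We write $C(x,y)$ for $\chi(x)=\chi(y)$.

**DEFINITION 1 (ANCHORED CRITERION).** *A* comparison *has the form $A<\lambda B$ or $A\le\lambda B$, where $\lambda$ is a positive rational constant and each of $A,B$ is a distance between two variables or a length. It is* anchored *if its two terms are $d(x,y)$ and $d(x,z)$, with a common variable $x$, or if one is a distance and the other a length.*

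*A* criterion *is a sentence built with $\wedge,\vee,\exists,\forall$ from comparisons and from the atoms $x=y$, $C(x,y)$, $\chi(x)=i$, "$x$ has label $P$", and their negations. It is* anchored *if all its comparisons are.*

The negation of a comparison is again a comparison, so we use $\neg$ and $\to$ freely.

The locally well-separated and nearest-neighbor supported criteria of [14] are anchored. For example, the first is
$$\forall x,y,z\;\big[C(x,y)\wedge\neg C(x,z)\to d(x,y)<d(x,z)\big].$$
A clustering is globally well-separated if it satisfies $\forall x,y\,[C(x,y)\leftrightarrow d(x,y)\le\tau]$ for some $\tau$, and only $O(n^2)$ values of $\tau$ need to be tried. The *triangle* predicate of [14] is identically true in a metric.

**DEFINITION 2 (TOLERANCE).** *The criterion $\varphi^\varepsilon$ is obtained from $\varphi$, written as in Definition 1, by replacing each coefficient $\lambda$ by $(1+\varepsilon)\lambda$. An algorithm* solves $\varphi$ with tolerance $\varepsilon$ *if it either returns a $k$-clustering that satisfies $\varphi^\varepsilon$, or correctly reports that no $k$-clustering satisfies $\varphi$.*

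*Remark.* One may first divide all coefficients by $1+\varepsilon$. The algorithm then returns an exact solution whenever some solution has a margin of $1+\varepsilon$.

We first record which restrictions are unavoidable. ETH is the Exponential Time Hypothesis. It rules out time $2^{o(m)}$ for 3-SAT with $m$ clauses and for 3-coloring $m$-vertex graphs of maximum degree 4. It also rules out time $2^{o(\sqrt m)}$ for planar 3-coloring (see [8, Chapter 14] and the reductions in [13]).

**PROPOSITION 3.** *Each statement below holds for some fixed criterion, which is anchored except in (b). In (b)–(f) the task is to solve the criterion with tolerance $1/10$.*

*(a) Without tolerance, the problem is NP-hard for $k=3$ on unweighted paths.*

*(b) Without anchoring, it is NP-hard for $k=3$ on line metrics of polynomial spread.*

*(c) With $k$ in the input, it is NP-hard on line metrics of polynomial spread.*

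*(d) For $k=2$ on weighted trees it is NP-hard, and ETH rules out time $\Delta^{o(1)}$ times a polynomial.*

*(e) For $k=3$ on unweighted planar graphs it is NP-hard, and ETH rules out time $2^{o(\sqrt n)}$. On all unweighted graphs, ETH rules out time $2^{o(n)}$.*

*(f) For $k=3$ in $\mathbf R^D$, with $D\ge2$ fixed, ETH rules out time $2^{o(n^{1-1/D})}$ times a polynomial.*

PROOF. In (b)–(f), $\varphi$ and $\varphi^{1/10}$ will accept the same clusterings of the constructed instance.

(a) We reduce from 3-coloring a graph on $\{1,\dots,m\}$. Put $a_v=v+2mv^2$. For $u\ne v$, the sum $a_u+a_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. On the path $0,1,\dots,2a_m$, give label $V$ to each point $2a_v$, and label $E$ to $a_u+a_v$ for each edge $uv$. The criterion says that distinct $V$-points equidistant from some $E$-point lie in different clusters.

(b) We reduce from the same problem. Let $\tau$ be the least power of 2 exceeding $m$. For each edge and each of its ends $v$, place a point labelled *head*. Place a further point $2^i$ to its right for each bit $i$ of $v$ that equals 1. The two heads of an edge are $4\tau$ apart, and heads of different edges are at least $20\tau$ apart.

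The bits of a head are the non-heads within distance $\tau$ of it. Heads $x,x'$ name the same vertex exactly when each bit $y$ of $x$ has a bit $y'$ of $x'$ with $d(x,y)$ and $d(x',y')$ within a factor $3/2$, and conversely. The criterion puts such heads together, and separates distinct heads within distance $8\tau$.

(c) Numerical Matching with Target Sums is strongly NP-complete [13]. It asks whether positive integers $a_1,\dots,a_m$, $b_1,\dots,b_m$, $c_1,\dots,c_m$ can be partitioned into triples, one number of each kind, with $a+b=c$.

Represent a number $s$ by a group of $s+1$ consecutive integers, labelled by its kind, with one of them labelled *head*. If $M$ is the largest number, leave gaps of $10M$ between groups, so that $d(x,y)\le\tau=2M$ means "same group". The criterion allows two sorts of clusters: three heads, one of each kind; or two non-heads, exactly one of kind $c$, whose heads share a cluster. Take $k=m+\sum c_i$. The pairs certify $a+b=c$ for each triple.

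(d) Take a 3-SAT formula with $m$ clauses, and add two unused variables so that both clusters can be nonempty. For each variable, attach to a labelled root $o$ a path with points at distances $2,4,\dots,2^m$ from $o$. Label its $i$-th point by the signs with which the variable occurs in clause $i$.

For distinct $x,y\ne o$, the ratio $d(y,x)/d(y,o)$ is $1/2$ if $x$ immediately precedes $y$ on a path, and is at least $3/4$ otherwise. So the condition $d(y,x)\le0.6\,d(y,o)\to C(x,y)$ puts each path in one cluster, which we read as a truth value. We also require that for each $x\neq o$ some $y$ carries a true literal and has $d(o,y)$ within a factor $3/2$ of $d(o,x)$. This says that every clause is satisfied. The spread is $2^m$.

(e) With $\tau=3/2$, require distinct points within distance $\tau$ to be in different clusters. This is 3-coloring, as in [14].

(f) We use a wiring argument in the spirit of [3]. Take an $m$-vertex graph of maximum degree 4, and split its edges into seven matchings. After adding isolated vertices, place its vertices as tokens on all positions of the mesh $\{1,\dots,s\}^{D-1}$, where $s$ is even and $s^{D-1}=O(m)$. Any permutation of the tokens can be realized in $O(s)$ rounds of disjoint swaps of neighbors [1]. For each matching in turn, move the matched tokens next to each other.

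The pairs (position, round) form $n=O(s^D)$ lattice points. Impose "same cluster" constraints along the trajectory of each token. For each edge, impose a "different clusters" constraint at a time when its ends are neighbors. Every constraint joins points at distance at most $\sqrt2$.

Label each point with its coordinates modulo 5, and with the kinds of its constraints and the residues of its partners. Within distance 2 of a point, residues identify points uniquely. The criterion enforces the listed constraints on all pairs within distance $\tau=2$. It is satisfiable exactly when the graph is 3-colorable, and $n^{1-1/D}=O(m)$. ∎

## 3. ALGORITHMS

Fix an anchored criterion $\varphi$, the number $k$, and a rational $0<\varepsilon\le1$. Constants and degrees of polynomials may depend on these, and later on the excluded minor or the dimension. The notation $O^*$ hides a polynomial in the input size.

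We first define fingerprints and show that they suffice. We then reduce the search to a problem about circuits, and build the circuits for shortest-path metrics.

### 3.1 Fingerprints

Let $q\ge1$ bound the quantifier rank of $\varphi$, and choose $\Lambda\ge1$ so that all its coefficients lie in $[1/\Lambda,\Lambda]$. Put
$$\beta=\lceil100q\Lambda/\varepsilon\rceil,\qquad W=5^q,\qquad R=\beta^{W+1},\qquad\eta=\beta^{-W-2}.$$
Rescale distances and lengths so that all nonzero distances are at least 1. Let $L=\lfloor\log_\beta\operatorname{diam}X\rfloor$. *Level* $j$ refers to the scale $\beta^j$.

**DEFINITION 4 (SKETCH).** *A* sketch *is a sequence of symmetric functions $\delta_0,\dots,\delta_L$ on $X\times X$, whose values are multiples of $\eta/4$ in $[0,R]$, such that*
$$\big|\delta_j(x,y)-\min\{d(x,y)/\beta^j,\,R\}\big|\le\eta .$$

No compatibility between different levels is required.

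The *type* of a structure with distinguished elements is its first-order theory up to quantifier rank $q$. We write $\equiv_m$ for agreement up to rank $m$, which is equivalent to Duplicator winning the $m$-round Ehrenfeucht–Fraïssé game [18].

We view a word as a structure on its positions. It has a predicate for each letter, a constant for the last position, and the relations $i-i'\ge c$ for $c=0,\dots,W$. The type of a word extended by one letter is determined by that letter and the old type, because Duplicator can match the two new positions and otherwise play as before.

**DEFINITION 5 (FINGERPRINT).** *Fix a sketch and a map $\chi:X\to\{1,\dots,k\}$. For $0\le t\le q$ and $0\le j\le L$, define colors $v^t_j(x)$ and $u^t_j(x)$ as follows.*

*(1) $v_j^0(x)$ records the labels of $x$, the value $\chi(x)$, and the numbers $\min\{\tau_i/\beta^j,R\}$ rounded down to multiples of $\eta$.*

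*(2) $u^t_j(x)$ is the type of the word $v^t_0(x)\cdots v^t_j(x)$.*

*(3) $v_j^{t+1}(x)$ is the type of $(A^t_j(x),x)$. The structure $A^t_j(x)$ has universe $\{y:\delta_j(x,y)<R\}$, a binary relation for each value of $\delta_j$, and a unary relation for each value of $u^t_j$.*

*The* fingerprint *of $\chi$ is the set $\{u^q_L(x):x\in X\}$.*

By induction on $t$, there are only $O(1)$ possible colors, and hence $O(1)$ possible fingerprints. Each of $u^t_j(x)$ and $v^t_j(x)$ determines $v^0_j(x)$.

**THEOREM 6.** *Fix any instance and any sketch of it. If $\chi$ and $\chi'$ have the same fingerprint and $\chi$ satisfies $\varphi$, then $\chi'$ satisfies $\varphi^\varepsilon$.*

PROOF. We play a $q$-round game between $(X,\chi)$ and $(X,\chi')$. Primed points and levels belong to the second side, where colors are computed from $\chi'$. We give Duplicator a strategy that preserves equality, labels and cluster indices. It will also ensure that whenever a comparison of $\varphi$ holds of played points on the first side, its relaxation holds on the second. The theorem then follows by induction on the subformulas of $\varphi$.

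**The invariant.** Duplicator maintains a rooted tree whose leaves are the distinct pairs $(x,x')$ played so far. Each internal node has at least two children. The *representative* of a node is the earliest played leaf at or below it. The *members* of an internal node are the representatives of its children.

The nodes represented by a leaf $b$ form a path going up from $b$. Unless $b$ was played first, there is a node just above this path, which we call $\operatorname{top}(b)$. It is the only node of which $b$ is a member but not the representative.

Each internal node $S$ carries levels $j_S,j'_S$ and an integer *radius* $\rho_S$. When $m$ rounds remain, we require $2\le\rho_S\le W-5^m$ and the following.

**(I1)** Let $b$ represent $S$. For some $t\ge m$, the structures $A^t_{j_S}(b)$ and $A^t_{j'_S}(b')$, with the members of $S$ distinguished, are $\equiv_m$-equivalent. Distinct members $a,c$ satisfy $\beta^{-\rho_S}\le\delta_{j_S}(a,c)\le\beta^{\rho_S}$.

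**(I2)** If an internal node $T$ is a child of $S$, then $j_S-j_T$ and $j'_S-j'_T$ are both at least $\rho_S+\rho_T+5^m$.

**(I3)** For each leaf $b$ there is $t\ge m$ such that
$$v_0^t(b)\cdots v_e^t(b)\;\equiv_m\;v_0^t(b')\cdots v_{e'}^t(b'),$$
with the positions $j_S$ and $j'_S$ distinguished for all internal nodes $S$ represented by $b$. Here $e=e'=L$ if $b$ was played first. Otherwise $e,e'$ are the levels of $\operatorname{top}(b)$.

By (I1), $\delta_{j_S}(a,c)=\delta_{j'_S}(a',c')$, so the invariant is symmetric in the two sides.

**The invariant suffices.** Let $x,y$ be distinct leaves with lowest common ancestor $S$. Let $a,c$ represent the children of $S$ that contain them, and put $\delta=\delta_{j_S}(a,c)$.

By (I2), every internal proper descendant $T$ of $S$ has $j_T+\rho_T\le j_S-\rho_S-1$. By (I1), any two members of $T$ are within distance $2\beta^{j_T+\rho_T}$. Following representatives up the tree gives
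$$d(x,a),\;d(y,c)\le2q\,\beta^{j_S-\rho_S-1},\tag{1}$$
and likewise on the second side. Since $\beta^{-\rho_S}\le\delta\le\beta^W$, Definition 4 now gives
$$d(x,y)=(1\pm\gamma)\,\delta\beta^{j_S},\qquad d(x',y')=(1\pm\gamma)\,\delta\beta^{j'_S},\tag{2}$$
where $\gamma=5q/\beta\le\varepsilon/20$. Note that $\big(\frac{1+\gamma}{1-\gamma}\big)^2\le1+\varepsilon$.

In particular, distinct leaves are distinct points on both sides. So equality is preserved, as is every comparison in which a term is zero. Labels and cluster indices are preserved because the last letters in (I3) agree.

Consider an anchored comparison with positive terms $A,B$, whose values on the second side are $A',B'$. It suffices to show that $A/B$ and $A'/B'$ are within a factor $1+\varepsilon$, or are both below $1/\Lambda$, or are both above $\Lambda$.

Suppose the terms are $d(x,y)$ and $d(x,z)$. The two lowest common ancestors both lie above $x$, so they are comparable in the tree. This is where anchoring is used. If they coincide, (2) shows that the ratios are within a factor $1+\varepsilon$. Otherwise, by (2) and (I2), the distance belonging to the lower node is at most $2/\beta<1/\Lambda$ times the other, on both sides.

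Suppose the terms are $d(x,y)$ and a length $\tau$. Put $s=\tau/\beta^{j_S}$ and $s'=\tau/\beta^{j'_S}$. The colors in (I1) determine $v^0$, so either $s,s'\ge R$ or $|s-s'|<\eta$. We apply (2) in each case.

- If $s,s'\ge R$, the ratio of the distance to $\tau$ is at most $2/\beta$ on both sides.
- If $|s-s'|<\eta$ and $s\le\beta^{-W-1}$, this ratio is at least $\beta/4>\Lambda$ on both sides.
- Otherwise $s'/s=1\pm\gamma$, and the two ratios are within a factor $1+\varepsilon$.

**Maintaining the invariant.** In the first round, Duplicator answers with a point of the same color $u^q_L$. The tree is a single leaf, and (I3) holds.

Now let $m\ge1$ rounds remain. By symmetry, assume that Spoiler plays $y$ on the first side. A repeated point gets its old answer, so assume that $y$ is new. Put $g=5^{m-1}+2$, and define the *zone* of an internal node $S$ as
$$Z_S=\big[\beta^{j_S-\rho_S-g},\;\beta^{j_S+\rho_S+g}\big].$$
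We will use the inequality
$$g+1\le5^m-5^{m-1}.\tag{3}$$

*Case 1: for some $S$, the distance from $y$ to the nearest member of $S$ lies in $Z_S$.*

Every member $a$ of $S$ then satisfies
$$\beta^{-\rho_S-g}\le d(y,a)/\beta^{j_S}\le2\beta^{\rho_S+g}.$$
Put $\rho=\rho_S+g+1$. By (3) we have $\rho\le W-5^{m-1}$, and so $\beta^{-\rho}\le\delta_{j_S}(y,a)\le\beta^{\rho}$. In particular, $y$ belongs to the first structure in (I1). Duplicator chooses $y'$ by the winning strategy for these structures.

Make $(y,y')$ a child of $S$, and raise the radius of $S$ to $\rho$. Then (I1) holds with $m-1$, and (I2) holds with $m-1$ by (3). Since $u^t_{j_S}(y)=u^t_{j'_S}(y')$, (I3) holds for the new leaf. It is unaffected for the old leaves.

*Case 2: there is no such $S$.*

We first find a leaf $b$ with two properties:

(i) $d(y,b)\notin Z_S$ for every internal node $S$ represented by $b$;

(ii) $d(y,b)$ lies below $Z_{\operatorname{top}(b)}$, if $\operatorname{top}(b)$ exists.

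Start with the first leaf, for which (ii) is vacuous. If (i) fails at $S$, let $a$ be the member of $S$ nearest to $y$. Then $d(y,a)\le d(y,b)$, and $d(y,a)\notin Z_S$ because we are not in Case 1. So $d(y,a)$ lies below $Z_S$. Hence $a\ne b$, $\operatorname{top}(a)=S$, and $a$ satisfies (ii). Replace $b$ by $a$. As $a$ was played later than $b$, this process stops.

Let $j=\lfloor\log_\beta d(y,b)\rfloor$. By (i) and (ii), $j$ is a position of the word of $b$ in (I3), and
$$|j-j_S|\ge\rho_S+g\tag{4}$$
for every internal node $S$ represented by $b$, and also for $S=\operatorname{top}(b)$.

Play $j$ in the word game of (I3), and let $j'$ be the answer. Since $\rho_S+g\le W$, the relations of the words ensure that $|j'-j'_S|\ge\rho_S+g$, and that $j'-j'_S$ has the same sign as $j-j_S$. The letters $v^t_j(b)$ and $v^t_{j'}(b')$ also agree, and $t\ge m\ge1$. Therefore
$$(A_j^{t-1}(b),b)\equiv_q(A^{t-1}_{j'}(b'),b').$$
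We have $\beta^{-2}\le\delta_j(b,y)\le\beta^2$, so $y$ can be played in this last game. Duplicator uses its answer $y'$.

Create a node $T$ with levels $j,j'$ and radius 2. Insert it into the path of nodes represented by $b$, at the place that keeps the levels increasing. This place is the same on both sides. Give $T$ the new leaf as its second child. Old nodes keep their members and representatives.

The last game gives (I1) for $T$ and (I3) for $y$, with $t-1\ge m-1$. The word game gives (I3) for $b$. Finally, (4) and its primed version give (I2), because $\rho_S+g=\rho_S+2+5^{m-1}$. ∎

### 3.2 From fingerprints to clusterings

We use circuits whose gates take values in a set of constant size. There is one *input gate* for each value $\chi(x)$. A *table gate* applies an explicitly given function to $O(1)$ inputs. A *counting gate* has any number of inputs, and counts the nonzero ones up to a constant threshold. The treewidth of a circuit is that of its graph of gates and wires.

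**LEMMA 7.** *Suppose that we can construct in polynomial time a sketch and a circuit of treewidth at most $\omega$ that computes the fingerprint of $\chi$. Then $\varphi$ can be solved with tolerance $\varepsilon$ in time $O^*(2^{O(\omega)})$. The same holds if the sizes $|\chi^{-1}(i)|$ are prescribed.*

PROOF. Compute a nice tree decomposition of width $O(\omega)$ in which each wire is introduced once [8, Chapter 7]. We run a dynamic program over it.

For each gate in the current bag, a state records a guessed value and a summary of the inputs received along the wires introduced so far. The summary is a partial list of values for a table gate, and a truncated count for a counting gate. The state also records how many forgotten input gates have each value. Summaries and sizes are combined at join nodes, and the value of a gate is checked when the gate is forgotten.

There are $2^{O(\omega)}(n+1)^k$ states per bag. By storing one witness per state, we obtain one map for every attainable pair of a fingerprint and a size vector.

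Keep the maps whose sizes are all positive, or are as prescribed. Test each against $\varphi^\varepsilon$ by direct evaluation, which takes polynomial time. If some clustering satisfies $\varphi$, then the stored map with the same fingerprint and sizes passes the test, by Theorem 6. ∎

The option of prescribing sizes carries over to Theorems 8 and 10. It allows us, for example, to demand balanced clusters, or to reserve one cluster for a given number of outliers that the criterion ignores.

### 3.3 Shortest-path metrics

Let the vertices of a weighted graph be partitioned into linearly ordered parts. A part $a$ is *weakly $r$-reachable* from a part $b$ if some path of length at most $r$ joins $b$ to $a$ and meets no part earlier than $a$. We use the following result.

**Fact** (Bourneuf and Pilipczuk [4, Theorem 1.7]). *Given a $K_h$-minor-free weighted graph and $\sigma>0$, one can compute in polynomial time an ordered partition whose parts induce subgraphs of diameter at most $\sigma$, with the following property. For every $r>\sigma$, the number of parts weakly $r$-reachable from any part is bounded by a function of $h$ and $r/\sigma$.*

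**THEOREM 8.** *Fix an anchored criterion $\varphi$, and fix $k$, $\varepsilon$ and $h$. On $K_h$-minor-free weighted graphs of treewidth $w$ and spread $\Delta$, $\varphi$ can be solved with tolerance $\varepsilon$ in time $O^*(\Delta^{O(w)})$.*

PROOF. Scale the smallest distance to 1, so that $L+1=O(\log\Delta)$. By Lemma 7, it suffices to construct a sketch and a circuit of treewidth $O(w(L+1))$.

**Lists.** Fix a level $j$ and apply the Fact with $\sigma=\eta\beta^j/4$. For $0\le i\le q$, put $r_i=4^iR\beta^j$. Let $H_i(x)$ list in increasing order the parts that are weakly $r_i$-reachable from the part of $x$, followed by the point $x$ itself. All lists have length at most a constant $p$, and $H_i(x)$ is a sublist of $H_{i+1}(x)$. We claim that for $i<q$,
$$\text{if $a$ precedes $b$ in $H_i(y)$ and $b\in H_i(x)$, then $a\in H_{i+1}(x)$.}\tag{5}$$
If $b$ is a point, then $x=y$ and (5) is clear. Otherwise walk from the part of $x$ to $b$, then to the part of $y$, and then to $a$. We can do this along the three witnessing paths, joined inside $b$ and inside the part of $y$. The walk has length at most $3r_i+2\sigma\le r_{i+1}$ and meets no part earlier than $a$.

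**The sketch.** Choose a vertex $\hat a$ in each part $a$, and put $\hat x=x$ for a point $x$. Let $\ell(x,a)$ be $\min\{d(x,\hat a)/\beta^j,R\}$ rounded up to a multiple of $\eta/4$. Let $\delta_j(x,y)$ be the minimum of $R$ and all sums $\ell(x,a)+\ell(y,a)$ over common entries $a$ of $H_0(x)$ and $H_0(y)$.

The triangle inequality gives $\delta_j(x,y)\ge\min\{d(x,y)/\beta^j,R\}$. If $d(x,y)\le R\beta^j$, the earliest part met by a shortest path from $x$ to $y$ is a common entry. It gives
$$\delta_j(x,y)\le(d(x,y)+2\sigma)/\beta^j+\eta/2=d(x,y)/\beta^j+\eta.$$
So these functions form a sketch.

**One level.** Fix $t<q$ as well. We show how to compute $v_j^{t+1}$ from $u^t_j$. The argument is a form of quantifier elimination on sparse structures (compare [12]), arranged so that the wiring does not depend on $\chi$.

We define colorings $c_0,\dots,c_q$ of $X$, each with $O(1)$ colors. Let $c_0(x)$ record $u^t_j(x)$ and the sequence of numbers $\ell(x,a)$ for $a\in H_0(x)$. The *$i$-pattern* of a tuple $\bar x$ records the colors $c_i$ of its points, and which positions of their lists $H_i$ hold equal entries. The 0-pattern determines all atomic formulas of the structure $(X,\delta_j,u^t_j)$.

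Given $c_i$, form the trie of the lists $H_i(y)$, $y\in X$. Its nodes are the prefixes of these lists, and its leaves correspond to the points. For a color $\kappa$ and a leaf $z$, let $N(z,\kappa)$ be 1 if the point of $z$ has $c_i$-color $\kappa$, and 0 otherwise. For an inner node $z$, let $N(z,\kappa)$ count the children $z'$ with $N(z',\kappa)>0$, up to the threshold $q2^p+1$.

Let $\mathcal T(x)$ be the set of trie nodes all of whose entries lie in $H_{i+1}(x)$. It is closed under prefixes. It has at most $2^p$ elements, each named by a set of positions of $H_{i+1}(x)$. By (5), it contains every node whose last entry lies in $H_i(x)$. Let $c_{i+1}(x)$ record:

- the color $c_i(x)$, the length of $H_{i+1}(x)$, and the positions of $H_i(x)$ within it;
- the names of the nodes $z\in\mathcal T(x)$, with all their values $N(z,\kappa)$.

We claim that the $(i+1)$-pattern of a nonempty tuple $\bar x$ of at most $q$ points determines the set of $i$-patterns of the tuples $(\bar x,y)$, $y\in X$. This is clear for points $y$ that occur in $\bar x$.

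For the other points, let $\mathcal T$ be the union of the sets $\mathcal T(x)$ for $x$ in $\bar x$. The $(i+1)$-pattern describes $\mathcal T$ as a tree, together with its values $N$. Let $z$ be the longest prefix of $H_i(y)$ that lies in $\mathcal T$; it is an inner node of the trie. No later entry of $H_i(y)$ occurs in a list $H_i(x)$ with $x$ in $\bar x$, since the prefix ending at that entry would be in $\mathcal T$. So $z$ and $\kappa=c_i(y)$ determine the $i$-pattern of $(\bar x,y)$.

A pair $(z,\kappa)$ arises in this way exactly when $N(z,\kappa)$ exceeds the number of children $z'\in\mathcal T$ of $z$ with $N(z',\kappa)>0$. That number is at most $q2^p$, so the truncation does no harm. This proves the claim.

Applying the claim $q$ times shows that $c_q(x)$ determines the type of $x$ in $(X,\delta_j,u^t_j)$, by a rule independent of the instance. Restricting the quantifiers to $\{y:\delta_j(x,y)<R\}$ then gives $v^{t+1}_j(x)$.

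**The circuit.** For all $j,t,i$, use table gates for $v^t_j(x)$, $u^t_j(x)$, $c_i(x)$ and the values $N$ at leaves. The gate for $u^t_j(x)$ reads $v_j^t(x)$ and, if $j>0$, also $u^t_{j-1}(x)$. Use counting gates for the values $N$ at inner nodes. The fingerprint is collected by indicator gates at each point, one counting gate per color, and a final table gate. The construction takes polynomial time.

To bound the treewidth, we give each gate a connected *region* of the graph.

- Gates belonging to a point $x$ get the region $\{x\}$.
- Gates at trie roots, the final counting gates and the output gate get the region $X$.
- A gate at a trie node whose last entry is a part $a$ gets the region $\{x:a\in H_q(x)\}$, with the lists of its own level. This set is connected, because it is a union of connected parts and contains the paths that witness weak reachability.

Gates joined by a wire have intersecting regions. Indeed, a trie node and its child are prefixes of a common list $H_i(y)$, so both regions contain $y$. Likewise, the region of a node of $\mathcal T(x)$ contains $x$.

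By (5), each entry ends at most $2^p$ nodes of any one trie. Hence each vertex lies in the regions of $O(1)$ gates per level. Take a tree decomposition of the graph of width $w$, and replace each bag by the set of gates whose regions meet it. The result is a tree decomposition of the circuit of width $O(w(L+1))$. ∎

**COROLLARY 9.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider fixed anchored criteria, with fixed $k$ and fixed tolerance, on weighted graphs from $\mathcal G$ of polynomial spread.*

*(a) If $\mathcal G$ has bounded treewidth, every such problem is solvable in polynomial time.*

*(b) Otherwise, some such problem is NP-hard, and ETH rules out time $2^{o(\sqrt n)}$ for it.*

*(c) If $\mathcal G$ is not the class of all graphs, every such problem is solvable in time $O^*(2^{O(\sqrt n\log n)})$.*

PROOF. Graphs of treewidth $w$ exclude $K_{w+2}$, so Theorem 8 gives (a). By the excluded grid theorem [8, Chapter 7], a minor-closed class of unbounded treewidth contains all planar graphs, so Proposition 3(e) gives (b). Graphs that exclude a fixed minor have treewidth $O(\sqrt n)$ [2], which gives (c). ∎

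## 4. ALGORITHMS FOR LINE AND EUCLIDEAN METRICS

By Proposition 3(d), the spread matters even on trees. On the line, and more generally in fixed dimension, we can remove it from the exponent.

**THEOREM 10.** *Fix an anchored criterion $\varphi$, and fix $k$, $\varepsilon$ and $D$. On $n$ points of $\mathbf R^D$ with arbitrary spread, $\varphi$ can be solved with tolerance $\varepsilon$ in polynomial time if $D=1$, and in time $O^*(2^{O(n^{1-1/D})})$ if $D\ge2$.*

PROOF. Scale the coordinates to integers, so that $L$ is polynomial in the input size. We again apply Lemma 7.

**The sketch.** For $-1\le j\le L$, the *cells* of level $j$ are the half-open cubes of the grid with side $\eta\beta^j/(4D)$. These grids are nested, since $\beta$ is an integer. To define $\delta_j(x,y)$, take the distance between the centers of the cells of $x$ and $y$, divide it by $\beta^j$, cap it at $R$, and round down to a multiple of $\eta/4$. This is a sketch.

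**The circuit.** The *state* of $x$ at level $j\ge0$ is $(u^0_j(x),\dots,u^q_j(x))$. Its state at level $-1$ consists of its labels and $\chi(x)$. The *census* of a cell gives the number of its points in each state at the cell's level, truncated at $q+1$.

We claim that $u^t_j(x)$ is determined by the level-$j$ cell of $x$, the state of $x$ at level $j-1$, and the censuses of the level-$(j-1)$ cells within distance $O(\beta^j)$ of that cell. For $t=0$, the level and the previous state suffice.

For the induction step, note that points in the same cell with the same color $u^t_j$ are interchangeable in $A^t_j(x)$. So $v^{t+1}_j(x)$ depends only on the cell and color of $x$, and on the number of points of each color in each nearby cell, truncated at $q+1$. By the induction hypothesis, these numbers are determined by the level-$(j-1)$ censuses within a radius larger by $O(\beta^j)$. Appending the letter $v^{t+1}_j(x)$ gives $u_j^{t+1}(x)$, which proves the claim.

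Hence the census of a level-$j$ cell is computed by one table gate from the censuses of $O(1)$ nearby cells of level $j-1$. We use one gate for each nonempty cell. A nonempty cell of level $-1$ holds a single point and serves as an input gate. Level $L$ has $O(1)$ nonempty cells, so one more gate computes the fingerprint. That gate adds at most 1 to the treewidth, and we ignore it.

**The treewidth.** We embed the circuit in the upper half-space model of hyperbolic space $\mathbf H^{D+1}$, and cut it by a random hyperplane as in [17]. Place the gate of a level-$j$ cell at $(x,\beta^j)$, where $x$ is any input point in the cell. Then:

- every wire has hyperbolic length at most a constant $c$;
- every unit ball contains $O(1)$ gates;
- the gates lie on $n$ vertical geodesics, at spacing at least $\ln\beta$ along each.

For any point $o$ and any $r\ge0$, the number of gates whose distance from $o$ lies in $[r,r+1)$ is
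$$O(\min\{e^{Dr},\,n\}).\tag{6}$$
The first bound holds because a ball of radius $r+2$ has volume $O(e^{Dr})$. For the second, take a geodesic at distance $a$ from $o$. Its points at distance $b$ from the foot of the perpendicular are at distance $\operatorname{arcosh}(\cosh a\cosh b)=a+b\pm O(1)$ from $o$. So each geodesic contributes $O(1)$ gates.

Let $Y$ be any nonempty set of gates. Apply the centerpoint theorem in the Klein model, where hyperplanes are flat. It gives a point $o$ such that every hyperplane through $o$ has at most $\frac{D+1}{D+2}|Y|$ elements of $Y$ strictly on either side.

Choose such a hyperplane with a uniformly random unit normal $\nu$ at $o$. A gate at distance $r$ from $o$, in unit direction $\theta$, is at distance $\operatorname{arsinh}(\sinh r\,|\langle\theta,\nu\rangle|)$ from the hyperplane. This is at most $c$ with probability $O(e^{-r})$. By (6), the expected number of gates within distance $c$ of the hyperplane is at most
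$$s=O\Big(\sum_{r\ge0}e^{-r}\min\{e^{Dr},n\}\Big)=\begin{cases}O(\log n)&\text{if }D=1,\\O(n^{1-1/D})&\text{if }D\ge2.\end{cases}$$
After these gates are removed, no wire crosses the hyperplane.

Thus every set $Y$ of gates has a balanced separator of size at most $s$, with a constant balance ratio. This implies treewidth $O(s)$ [8, Chapter 7]. Lemma 7 completes the proof. ∎

The line algorithms of [14] seek clusters that are intervals, and they take $k$ as input. Our method covers this setting too, although Proposition 3(c) rules out the same for arbitrary clusters unless $\mathrm P=\mathrm{NP}$.

**THEOREM 11.** *Fix $\varepsilon$ and an anchored criterion $\varphi$ that refers to the clustering only through $C$. Given points on the line and any $k$, one can in polynomial time either find a partition into $k$ intervals that satisfies $\varphi^\varepsilon$, or correctly report that no partition into $k$ intervals satisfies $\varphi$.*

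PROOF. We first show that on the line a criterion may also use the order relation $x<y$, with no tolerance. Take the sketch from Theorem 10. Add to each structure $A_j^t(x)$ the relation "the level-$j$ cell of $y$ is to the left of that of $z$". This relation depends only on cells, so the circuit construction and its treewidth bound are unchanged.

The strategy in Theorem 6 is also unchanged, and it now preserves order. To see this, let $x,y,a,c,S$ be as in (1). The members $a,c$ lie in different cells, because $\delta_{j_S}(a,c)>0$. So $a<c$ if and only if $a'<c'$. Moreover $d(a,c)\ge\beta^{j_S-\rho_S}/2$, which by (1) exceeds $d(x,a)+d(y,c)$. Hence $x<y$ if and only if $a<c$, and likewise on the second side.

Now encode a partition into intervals by a map $\chi:X\to\{1,2\}$ that takes the value 1 exactly at the leftmost point of each interval. In $\varphi$, replace $C(x,y)$ by
$$\neg\exists z\,\big[\chi(z)=1\wedge(x<z\le y\ \vee\ y<z\le x)\big].$$
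Also require the leftmost point of $X$ to have value 1. These additions contain no distance comparisons, so relaxation does not affect them. Apply Lemma 7 with the prescribed sizes $k$ and $n-k$. ∎

## 5. CONCLUSIONS

With a fixed number of clusters and a fixed tolerance, one algorithm handles every anchored first-order criterion. It is polynomial on line metrics and on bounded-treewidth metrics of polynomial spread. It is subexponential in fixed-dimensional Euclidean space and on minor-free metrics of polynomial spread. Within this setting, Corollary 9 answers the question of [14] about shortest-path metrics for every minor-closed class.

The constants in our bounds, including those in the exponents, grow non-elementarily with the quantifier rank. It would be useful to find expressive fragments with moderate constants. A logarithmic gap also remains between the exponents in Corollary 9(b) and (c). Finally, criteria that count the points in a ball, such as the locally well-supported criterion of [14], lie outside our language.
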